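# Factored-Reward Bandits without Communication: A Classification of Multilinear Aggregators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored-Reward Bandit, each of $d$ action components produces an intermediate observation, and the reward aggregates these observations. We ask when $d$ separate learners can match the optimal asymptotic regret of a central controller. The learners share a clock, but each sees only its own component and none sees the reward. Observations are independent, and either Gaussian with known variance or Bernoulli.

For continuous, strictly increasing aggregators, we characterize by linear programs the *price of silence*, the best attainable worst-case ratio to the centralized regret constant. We then classify all multilinear aggregators. If a partial derivative changes sign, linear regret is unavoidable. Otherwise, once the variables are oriented, the price is one exactly when the components split into teams, with complements inside each team and substitutes across teams. The product has price one, whereas requiring $r$ successes out of $d$ has price exactly $r$ for every $r<d$. Over all dimensions, the supremum of the price of increasing multilinear aggregators of degree at most $D\ge3$ is exactly $\lfloor (D+1)^2/4\rfloor$.

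## 1. Introduction

Consider a firm in which one department sets the price of an item and two others run advertising campaigns. Each department measures the effect of its own decision: a conversion rate $x_1$, or the fractions $x_2,x_3$ of the market reached. Experiments lose revenue, and the loss depends on which of them run together. A poor price, for instance, is cheap to test while few customers are being reached. Must the departments talk to each other in order to experiment optimally?

Mussi et al. (2024) introduced Factored-Reward Bandits (FRBs) for problems of this kind, with reward $x_1\cdots x_d$. They showed that the optimal asymptotic regret requires aligning the exploration of the components. Their independent learners, `F-UCB`, empirically lose a factor that grows with $d$, and their optimal algorithm, `F-Track`, plans centrally. They concluded that coordination is necessary, and left aggregators other than the product open.

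We determine, for every multilinear aggregator, whether this coordination requires an exchange of information. With Bernoulli observations, this covers every reward function. In the example, revenue proportional to $x_1(x_2+x_3)$ can be learned optimally in silence. If the audiences overlap, so that revenue is $x_1(x_2+x_3-x_2x_3)$, it cannot.

**Contributions** Our optimality results concern the coefficient of $\log T$ in the regret, in the model of Section 2.

- In Section 3, we derive a lower bound for learners with local information and a continuous, strictly increasing aggregator (Theorem 3.2). Unlike the bound of Graves & Lai (1997), it ties together the exploration plans used on different instances.
- In Section 4, we give an anytime algorithm, `F-Sync`, that attains every continuous regret profile allowed by this bound (Theorem 4.1). This yields a formula for the price of silence (Corollary 4.2).
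- In Section 5, we prove the classification (Theorem 5.1 and Corollary 5.2). Among monotone Boolean aggregators, the price is one exactly for an OR of disjoint ANDs (Corollary 5.3).
- In Section 6, we compute the price of every $r$-out-of-$d$ aggregator (Theorem 6.1) and the worst price at each degree $D\ge3$ (Theorem 6.2).

Further related work is in Appendix A, and complete proofs are in Appendix B.

## 2. Factored-Reward Bandits with Local Learners

**Problem Formulation** There are $d\ge2$ components with $k\ge2$ arms each, and we write $[n]=\{1,\dots,n\}$. Let $\Theta$ be the set of vectors in $(0,1)^k$ with a unique largest entry. An *instance* is $\mu=(\mu_1,\dots,\mu_d)\in\Theta^d$, and $\mu_i$ is the *type* of component $i$.

Playing $a\in[k]^d$ produces observations $x_i$ with means $\mu_{i,a_i}$, independently across components and rounds. They are either all Gaussian with known variance or all Bernoulli. We write $\mathrm{kl}(u,v)$ for the Kullback–Leibler divergence between the laws with means $u$ and $v$.

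The expected reward is $f(\mu_{1,a_1},\dots,\mu_{d,a_d})$, for a known continuous *aggregator* $f:[0,1]^d\to\mathbb R$. The main case is a *multilinear* $f$, i.e., one that is affine in each variable. The reward $f(x_1,\dots,x_d)$ then has exactly this expectation. We call $f$ *increasing* if it is strictly increasing in each variable on $(0,1)^d$.

Given a partition $\mathcal P$ of $[d]$, a *$\mathcal P$-policy* has one learner per cell. Each learner chooses the arms of its cell using the round number, the past observations of that cell, and a common random seed. It sees nothing else. A policy is *centralized* if there is one cell, and *silent* if all cells are singletons.

**Learning Problem** Let $\Delta_\mu(a)$ be the difference between the best expected reward and that of $a$. For a policy $\mathfrak A$, define
$$R_T(\mathfrak A,\mu)=\mathbb E\sum_{t\le T}\Delta_\mu(a(t)),\qquad \rho(\mathfrak A,\mu)=\limsup_{T\to\infty}\frac{R_T(\mathfrak A,\mu)}{\log T}.$$

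If $f$ is increasing, the optimal action $a^*=a^*(\mu)$ takes the best arm of each component. A component *explores* when it plays another arm. For a suboptimal arm $j$ of a type $\theta$, put $L_j(\theta)=1/\mathrm{kl}(\theta_j,\max\theta)$. The program of Mussi et al. (2024, Theorem 3.3) becomes
$$C(\mu)=\min\Big\{\sum_a v_a\Delta_\mu(a)\;:\;v\ge0,\quad\sum_{a:\,a_i=j}v_a\ge L_j(\mu_i)\ \text{ for all } i \text{ and } j\ne a_i^*\Big\}.\tag{1}$$
We will see that $C(\mu)$ is the optimal centralized constant. The *price of silence* of an increasing aggregator is
$$\Pi(f)=\inf_{\mathfrak A\text{ silent}}\ \sup_{\mu\in\Theta^d}\frac{\rho(\mathfrak A,\mu)}{C(\mu)}.$$

## 3. Regret Lower Bound

A learner behaves identically on two instances that agree on its cell. To exploit this, we consider several instances at once.

**Definition 3.1 (Timetable).** A *grid* is a finite set $S=S_1\times\dots\times S_d\subset\Theta^d$. A *rule* is a map $\varphi:S\to[k]^d$ such that, for each cell of $\mathcal P$, the arms chosen in that cell depend only on the types in that cell. A *$\mathcal P$-timetable* is a nonnegative weighting $w$ of the rules such that
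$$w\{\varphi:\varphi_i(\mu)=j\}=L_j(\mu_i)\qquad\text{for all }\mu\in S,\ i\in[d],\ j\ne a_i^*(\mu).\tag{2}$$
Its cost at $\mu$ is $\mathrm{cost}(w,\mu)=\sum_\varphi w(\varphi)\Delta_\mu(\varphi(\mu))$.

**Theorem 3.2 (Lower Bound).** *Let $f$ be increasing, and let $\mathfrak A$ be a $\mathcal P$-policy with $\rho(\mathfrak A,\mu)<\infty$ on every instance. Then every grid $S$ has a $\mathcal P$-timetable $w$ such that*
$$\mathrm{cost}(w,\mu)\le\rho(\mathfrak A,\mu)\qquad\text{simultaneously for all }\mu\in S.$$

*Proof Sketch.* Run the policy on all instances of $S$ with the same randomness. Each round then defines a rule. The expected numbers of occurrences of the rules, divided by $\log T$, yield a timetable in the limit. □

At each $\mu\in S$, a timetable induces the feasible point $v_a=w\{\varphi:\varphi(\mu)=a\}$ of (1). Hence $\mathrm{cost}(w,\mu)\ge C(\mu)$, and Theorem 3.2 contains the centralized bound.

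## 4. An Asymptotically Optimal Algorithm

`F-Sync` runs a standard bandit algorithm in each component. At agreed times it follows a timetable, collecting in advance the samples that these base algorithms will request. The base algorithm is UCB in the Gaussian case and KL-UCB in the Bernoulli case, as in Lattimore & Szepesvári (2020, Theorems 8.1 and 10.6).

Fix nonempty finite sets $\Theta_1\subset\Theta_2\subset\cdots$ whose union is dense in $\Theta$, and a timetable $w^n$ on each grid $\Theta_n^d$. Let $n(m)$ be the largest $n\le m$ for which the total weight and the support size of $w^n$ are both at most $\sqrt m$. Then $n(m)\to\infty$. Steps 2 and 3 below are skipped for the finitely many $m$ with no such $n$.

**Algorithm 1: `F-Sync`.**

*Block $m=1,2,\dots$ starts after round $t_m=k\lceil e^{m^2}\rceil$:*

1. Play arms $1,\dots,k$ once in every component. Let $\hat\mu_i$ be the average of the $m$ sample vectors collected in this step so far.
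2. Round each $\hat\mu_i$ to a nearest point $\tilde\mu_i\in\Theta_{n(m)}$ in the sup norm.
3. For each rule $\varphi$, in a fixed order, play $\varphi(\tilde\mu)$ for $\lfloor(2m+1)w^{n(m)}(\varphi)\rfloor$ rounds. Append each observation to a queue kept for its arm.

*In every round outside the blocks, each component proceeds as follows:*

4. Ask the base algorithm for an arm. While that arm's queue is nonempty, remove its oldest sample, give it to the base algorithm, and ask again.
5. Play the requested arm and give the observation to the base algorithm.

Block $m$ has a deterministic length of at most $k+(2m+1)\sqrt m\le t_{m+1}-t_m$. Each learner can evaluate its part of $\varphi(\tilde\mu)$, so `F-Sync` is a $\mathcal P$-policy. It uses neither the horizon nor the random seed.

**Theorem 4.1 (Upper Bound).** *Let $f$ be increasing and let $B:\Theta^d\to(0,\infty)$ be continuous. If $\mathrm{cost}(w^n,\cdot)\le B$ on $\Theta_n^d$ for every $n$, then $\rho(\texttt{F-Sync},\mu)\le B(\mu)$ on every instance.*

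*Proof Sketch.* Block $m$ costs at most $(2m+1)(B(\mu)+o(1))$, and about $\sqrt{\log T}$ blocks start before round $T$. In expectation, the queues serve all but $o(\log T)$ of the requests for suboptimal arms. □

Thus a continuous profile $B$ is attainable if and only if every grid has a timetable of cost at most $B$.

**Corollary 4.2 (Formula for the Price).** *Let $f$ be increasing. Some centralized policy has $\rho=C$ on every instance. Moreover,*
$$\Pi(f)=\sup_S\ \min\big\{p:\text{some silent timetable } w \text{ on } S \text{ has } \mathrm{cost}(w,\cdot)\le pC\text{ on }S\big\}.$$
*We have $1\le\Pi(f)\le d$, and the infimum defining $\Pi(f)$ is attained.*

For each $S$, the inner problem is a finite linear program.

## 5. Classification of the Aggregators

Let $f$ be $C^2$ on $(0,1)^d$, and write $f_{il}=\partial_i\partial_lf$ for $i\ne l$. We call $f$ *team-decomposable* if $[d]$ has a partition into *teams* such that, throughout $(0,1)^d$,
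$$f_{il}\ge0\ \text{ for $i,l$ in the same team},\qquad f_{il}\le0\ \text{ for $i,l$ in different teams}.$$
Teams describe the aggregator only, and their members do not communicate.

We call $f$ *sign-regular* if, for all $i\ne l$, the sign of $f_{il}(x)$ does not depend on $(x_i,x_l)$. Every multilinear function is sign-regular.

**Theorem 5.1 (Optimality without Communication).** *Let $f$ be increasing and $C^2$ on $(0,1)^d$.*

1. *If $f$ is team-decomposable, then $\Pi(f)=1$. One silent policy is optimal for all such aggregators with the same teams.*
2. *If $f$ is sign-regular and $\Pi(f)=1$, then $f$ is team-decomposable.*

*Proof Sketch.* For the first claim, teams take turns, and the members of a team start together and test their worst arms first. For the second, give two components tiny gaps. A positive mixed derivative forces their exploration periods almost to coincide, and a negative one forces them to be almost disjoint. In a silent timetable, these requirements hold together even when they arise from different instances. Hence no chain of complements can connect two substitutes. □

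**Corollary 5.2 (All Multilinear Aggregators).** *Let $f$ be multilinear and depend on every variable. If some $\partial_if$ takes both signs on $(0,1)^d$, then every silent policy has $\limsup_T R_T/T>0$ on some instance. Otherwise, $f$ is increasing after replacing some variables $x_i$ by $1-x_i$, and after this replacement*
$$\Pi(f)=1\ \text{ if $f$ is team-decomposable},\qquad 1<\Pi(f)\le d\ \text{ if it is not}.$$

The product consists of a single team, so silent learners attain the constant of Mussi et al. (2024). The same holds for $x_1(x_2+x_3)$. In $x_1(x_2+x_3-x_2x_3)$, components 2 and 3 are substitutes, yet both complement component 1. Its price therefore exceeds one.

We identify a Boolean function with its multilinear extension.

**Corollary 5.3 (Boolean Aggregators).** *Let $f:\{0,1\}^d\to\{0,1\}$ be monotone and depend on every variable. Then $\Pi(f)=1$ if and only if $f$ is an OR of ANDs over disjoint sets of variables.*

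## 6. Exact Prices of Silence

Let $f_r$ be the Boolean function that equals one when at least $r$ of its $d$ inputs do. Thus $f_d$ is the product.

**Theorem 6.1 (Thresholds).** *We have $\Pi(f_r)=r$ for $1\le r\le d-1$, and $\Pi(f_d)=1$.*

*Proof Sketch.* If $r+1$ components are reliable, one can explore almost for free but two cannot, so they must take turns. If only $r$ are reliable, they should explore together. A reliable component cannot tell these situations apart. □

Tolerating one failure therefore raises the price from $1$ to $d-1$, close to the maximum of $d$. For aggregators of low degree, the price is instead bounded independently of $d$.

**Theorem 6.2 (Bounded Degree).** *Every increasing multilinear $f$ of degree at most $D$ satisfies*
$$\Pi(f)\le\Lambda_D:=\big\lfloor (D+1)^2/4\big\rfloor.$$
*For $D\ge3$, the supremum of $\Pi(f)$ over all such $f$ and all $d$ equals $\Lambda_D$.*

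*Proof Sketch.* Along the segment from $a^*$ to $a$, the loss is a monotone polynomial. Its initial slope is the cost of exploring separately, and its final value is the cost of exploring jointly. The largest possible ratio is $\Lambda_D$. The extremal polynomial has an interior stationary point, and instances placed there force silent learners to spread out their exploration. □

## 7. Discussion and Conclusions

For increasing multilinear aggregators, the signs of the mixed derivatives decide whether asymptotically optimal exploration requires communication. When it does not, each learner needs only a clock and its team's place in the schedule.

Three limits remain. Our guarantees are asymptotic. Outside the team-decomposable case, `F-Sync` relies on linear programs that can be very large. Finally, the explicit converse in Theorem 5.1 assumes sign-regularity, although Corollary 4.2 does not.

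## A. Additional Related Works

**Centralized Learning** Program (1) is a Graves–Lai program. Tracking such programs is a standard route to centralized optimality (Combes et al., 2017), and we do not regard the centralized part of Corollary 4.2 as new. For the product, the worst-first solution is due to Mussi et al. (2024, Theorem 3.4). Its extension to supermodular functions is the rearrangement inequality of Lorentz (1953).

**Learning without Communication** Bubeck & Budzinski (2020), Bubeck et al. (2021), and Liu & Sellke (2022) study players who share a set of arms and must avoid collisions. Chang & Lu (2023) and Xu et al. (2026) study joint actions whose noisy rewards are observed by the players. In our model, a learner receives no information about the rest of the instance.

**Borrowed Techniques** Feeding a base algorithm from queues follows Joulani et al. (2013). Our rules are team decision functions in the sense of Marschak & Radner (1972). The sign pattern in Theorem 5.1 is the clusterability of signed graphs studied by Davis (1967). Bounding a sum of single-coordinate effects through a univariate polynomial is in the spirit of Nisan & Szegedy (1994).

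## B. Proofs and Derivations

### B.1. Preliminary Facts

Let $f$ be increasing. For $G\subseteq[d]$, let $a^G$ agree with $a$ on $G$ and with $a^*$ elsewhere.

**Lemma B.1.** *Program (1) has an optimal solution satisfying its covering constraints with equality. The function $C$ is positive and continuous.*

*Proof.* Replacing excess plays of an arm by plays of the best arm of that component cannot raise the cost, and leaves the other constraints unchanged.

Near any instance, $a^*$ is constant, and all the numbers $L_j(\mu_i)$ and $\Delta_\mu(a)$, $a\neq a^*$, are positive and continuous. Multiplying each by a factor in $[1-\eta,1+\eta]$ multiplies the value of (1) by a factor in $[(1-\eta)^2,(1+\eta)^2]$. □

**Lemma B.2 (Taking Turns).** *Suppose that $\sum_i\Delta_\mu(a^{\{i\}})\le p\,\Delta_\mu(a)$ for all $\mu$ and $a$. Then every grid has a silent timetable of cost at most $pC$. The hypothesis always holds with $p=d$.*

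*Proof.* Take one rule for each component $i$, type $\theta\in S_i$, and suboptimal arm $j$ of $\theta$. In it, component $i$ plays $j$ if its type is $\theta$, and all other choices are best arms. Give this rule weight $L_j(\theta)$.

With $v$ as in Lemma B.1, the cost at $\mu$ is $\sum_av_a\sum_i\Delta_\mu(a^{\{i\}})\le pC(\mu)$. The last claim follows from $\Delta_\mu(a^{\{i\}})\le\Delta_\mu(a)$. □

**Lemma B.3 (Base Algorithm).** *Let $N_j(t)$ count the pulls of a suboptimal arm $j$ in the first $t$ steps of the base algorithm on type $\theta$. Then $\mathbb E(N_j(t)-L_j(\theta)\log t)^+=o(\log t)$.*

*Proof.* The theorems cited in Section 4 bound the regret of the base algorithm by $(1+o(1))\sum_j(\max\theta-\theta_j)L_j\log t$ on every instance. For such an algorithm, Lai & Robbins (1985, Theorem 2) give
$$\mathbb P\big(N_j(t)\ge(1-\eta)L_j\log t\big)\to1\qquad\text{for every }\eta>0.$$
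The second fact gives $\mathbb E(L_j\log t-N_j(t))^+=o(\log t)$. Together, the two give $\mathbb EN_j(t)-L_j\log t=o(\log t)$. Adding these estimates proves the claim. □

### B.2. Proof of Theorem 3.2

**Part 1: Number of pulls.** Let $N_{i,j}(T)$ count the plays of arm $j$ in component $i$. Fix $j\ne a_i^*$, and obtain $\mu'$ from $\mu$ by raising $\mu_{i,j}$ to some $u\in(\max\mu_i,1)$.

On either instance, each round in which component $i$ explores costs at least a positive constant. Hence $\mathbb E_\mu N_{i,j}(T)$ and $\mathbb E_{\mu'}[T-N_{i,j}(T)]$ are both $O(\log T)$. The Bretagnolle–Huber inequality, the chain rule for divergences, and Markov's inequality give
$$\tfrac12e^{-\mathbb E_\mu[N_{i,j}(T)]\,\mathrm{kl}(\mu_{i,j},u)}\le\mathbb P_\mu\big(N_{i,j}(T)>\tfrac T2\big)+\mathbb P_{\mu'}\big(N_{i,j}(T)\le\tfrac T2\big)=O\Big(\frac{\log T}{T}\Big).$$
Letting $u\downarrow\max\mu_i$, we obtain
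$$\liminf_T\ \mathbb E_\mu N_{i,j}(T)/\log T\ge L_j(\mu_i).\tag{3}$$

**Part 2: Coupling.** Draw the seed and independent uniform variables $U_{i,t}$. On every instance in $S$, generate $x_i(t)$ by applying the quantile function of the played arm to $U_{i,t}$. Let $\Phi_t(\mu)$ be the action in round $t$ on instance $\mu$. By induction, the history of a cell depends on $\mu$ only through the types in that cell. Thus $\Phi_t$ is a random rule.

Give weight zero to the rule $\mu\mapsto a^*(\mu)$. For every other rule, set
$$w_T(\varphi)=\mathbb E\,\#\{t\le T:\Phi_t=\varphi\}/\log T.$$
Then $\mathrm{cost}(w_T,\mu)=R_T(\mathfrak A,\mu)/\log T$ for all $\mu\in S$. Each of these finitely many rules has a positive gap on some instance of $S$, so the weights are bounded. A subsequence converges to some $w$ with $\mathrm{cost}(w,\cdot)\le\rho(\mathfrak A,\cdot)$ on $S$. By (3), $w$ satisfies (2) with "$\ge$".

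**Part 3: Equality.** The constraint indexed by $(\mu,i,j)$ depends on $\mu$ only through the types in the cell of $i$. If it is slack, take the excess weight from rules that contribute to it. Move this weight to the rules obtained by replacing $j$ with the best arm, for that component and those types only. No other constraint changes and no cost increases. Finitely many such moves give (2). □

### B.3. Proofs of Theorem 4.1 and Corollary 4.2

Fix $\mu$. If $t_M<T\le t_{M+1}$, then $\log T=(1+o(1))M^2$.

**Part 1: Regret inside the blocks.** In block $m$, with distances in the sup norm,
$$\|\tilde\mu-\mu\|\le2\|\hat\mu-\mu\|+\mathrm{dist}(\mu,\Theta_{n(m)}^d).$$
The last term tends to zero, and the observations are subgaussian. Hence, for each $\varepsilon>0$, the probability that $\|\tilde\mu-\mu\|>\varepsilon$ is exponentially small in $m$. In particular, $\tilde\mu\to\mu$ almost surely.

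Suppose that $\|\tilde\mu-\mu\|\le\varepsilon$, with $\varepsilon$ small enough that $a^*(\tilde\mu)=a^*(\mu)$. By (2), the rules with $\varphi(\tilde\mu)\ne a^*$ have total weight at most $\sum_{i,j}L_j(\tilde\mu_i)$, where $j$ ranges over suboptimal arms. Therefore
$$\sum_\varphi w^{n(m)}(\varphi)\Delta_\mu(\varphi(\tilde\mu))\le B(\tilde\mu)+\max_a|\Delta_\mu(a)-\Delta_{\tilde\mu}(a)|\sum_{i,j}L_j(\tilde\mu_i).$$
The right side tends to $B(\mu)$ as $\varepsilon\to0$. On the complementary event, the left side is $O(\sqrt m)$. Step 1 has bounded cost. Thus block $m$ has expected regret at most $(2m+1)(B(\mu)+o(1))$, and the first $M$ blocks cost at most $(B(\mu)+o(1))\log T$.

**Part 2: Regret outside the blocks.** Fix a component $i$ and a suboptimal arm $j$, and write $L=L_j(\mu_i)$. Up to round $t$, let $Q(t)$ count its plays in Step 3 and let $V(t)$ count its plays in Step 5. It suffices to prove $\mathbb EV(T)=o(\log T)$.

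Almost surely, every late block contributes at least $(2m+1)L_j(\tilde\mu_i)-\sqrt m$ to $Q$. Hence $\liminf_t Q(t)/\log t\ge L$ almost surely, and bounded convergence gives
$$\mathbb E(L\log t-Q(t))^+=o(\log t).\tag{4}$$

Draw in advance, for each arm, the i.i.d. sequence of samples used in Steps 3 and 5. The base algorithm reads each sequence in order, so its requests are exactly those of a stand-alone run. Let $N(t)$ count the requests for $j$ in its first $t$ steps.

By real round $t$, it has consumed at most $t$ samples. If $j$ is played in Step 5 in round $t$, its queue is empty, and so $V(t)+Q(t)\le N(t)$. Applying this at the last such round gives
$$V(T)\le\max_{t\le T}\,(N(t)-Q(t))^+.$$

Fix an integer $b$ and put $u_s=T^{s/b}$, extending $N$ and $Q$ to real arguments by rounding down. Both are nondecreasing, so
$$V(T)\le\frac Lb\log T+\sum_{s=1}^b\Big[(N(u_s)-L\log u_s)^++(L\log u_{s-1}-Q(u_{s-1}))^+\Big].$$
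By Lemma B.3 and (4), the sum has expectation $o(\log T)$. Letting $b\to\infty$ proves the theorem. □

*Proof of Corollary 4.2.* For a single cell, take an optimal solution $v^\mu$ as in Lemma B.1 for each $\mu\in S$. Give weight $v^\mu_a$ to the rule that plays $a$ on $\mu$ and plays optimally elsewhere. This timetable has cost $C$, so Theorem 4.1 applies with $B=C$. Theorem 3.2 gives the reverse inequality.

Let $p^*$ be the supremum in the statement. We have $p^*\ge1$ because every timetable costs at least $C$, and $p^*\le d$ by Lemma B.2. Theorem 3.2 gives $\Pi(f)\ge p^*$. Theorem 4.1 with $B=p^*C$ gives a silent policy attaining $p^*$. □

### B.4. Proof of Theorem 5.1

**Part 1: Sufficiency.** Given a grid, assign to each team its own sufficiently long interval of real time. From the start of that interval, a member of type $\theta$ plays its suboptimal arms in increasing order of mean, spending time $L_j(\theta)$ on arm $j$. At all other times it plays its best arm. Each instant defines a silent rule, and Lebesgue measure gives a timetable. It depends on $f$ only through the teams. By Theorem 4.1, it remains to show that its cost is $C(\mu)$.

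Pass from $a^*$ to $a$ by lowering the teams one after another. Since $f_{il}\le0$ across teams, lowering a team costs at least as much when other teams have already been lowered. Hence
$$\Delta_\mu(a)\ge\sum_{\text{teams }G}\Delta_\mu(a^G).$$
It follows that $C(\mu)\ge\sum_GC_G(\mu)$, where $C_G$ is the value of (1) for team $G$ with all other components held at their best arms.

Within $G$, the aggregator is supermodular. Rank the arms of each component by mean, breaking ties as in the timetable. Consider the optimal solutions for $C_G$ with equality constraints, padded with weight on $a^*$ to a fixed large total. They form a compact set. Choose one maximizing
$$\sum_av_a\Big(\sum_{i\in G}\mathrm{rank}(a_i)\Big)^2.$$
Suppose its support contains incomparable actions $a,a'$. Moving equal weight from them to $a\wedge a'$ and $a\vee a'$ preserves the marginals and does not increase the cost. It strictly increases the displayed quantity, a contradiction.

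The support is therefore a chain. The only weighting of a chain with these marginals is the worst-first arrangement. Thus the timetable costs $\sum_GC_G(\mu)\le C(\mu)$.

**Part 2: Necessity.** Call a pair $\{i,l\}$ *positive* if $f_{il}(x)>0$ for some $x\in(0,1)^d$, and *negative* if $f_{il}(x)<0$ for some such $x$. A pair may be both. By sign-regularity, the witness $x$ can be chosen with $x_i=x_l=1/2$.

We show that no path of positive pairs joins the endpoints of a negative pair. The connected components of the positive pairs are then the required teams.

Suppose such a path exists, and let $n$ count its pairs together with the negative one. Fix a witness for each. Define the types
$$\theta_\varepsilon=(\tfrac12,\tfrac12-\varepsilon,\dots,\tfrac12-\varepsilon),\qquad \theta^u=(u,u/2,\dots,u/2).$$
Let $S_i$ consist of $\theta_\varepsilon$ and the types $\theta^{x_i}$ for the $n$ witnesses $x$. Since $\Pi(f)=1$, Corollary 4.2 gives a silent timetable $w$ that induces an optimal solution of (1) at every instance of $S$.

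Let $E_i$ be the set of rules in which component $i$ explores when its type is $\theta_\varepsilon$. This set is well defined because the rules are silent. By (2),
$$w(E_i)=\lambda_\varepsilon:=\frac{k-1}{\mathrm{kl}(1/2-\varepsilon,1/2)},$$
which tends to infinity as $\varepsilon\to0$.

Take one of the pairs $\{i,l\}$, with witness $x$. Consider the instance in which $i$ and $l$ have type $\theta_\varepsilon$ and every other component $s$ has type $\theta^{x_s}$. Let $Z$ be the set of rules in which one of those other components explores. By (2), $w(Z)\le z$ for a constant $z$ independent of $\varepsilon$ and of the pair.

Outside $Z$, let $c_i$, $c_l$, and $c_{il}$ be the gaps when only $i$, only $l$, or both explore. Then
$$c_i+c_l-c_{il}=f(x)-f(x-\varepsilon e_i)-f(x-\varepsilon e_l)+f(x-\varepsilon e_i-\varepsilon e_l).$$
For small $\varepsilon$, this has the sign of $f_{il}(x)$.

- *Positive witness.* The sets $E_i\setminus(E_l\cup Z)$ and $E_l\setminus(E_i\cup Z)$ cannot both have positive weight, because merging two solitary explorations would improve the solution of (1). So one of $w(E_i\setminus E_l)$ and $w(E_l\setminus E_i)$ is at most $z$. These two weights are equal, since $w(E_i)=w(E_l)$.
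- *Negative witness.* The set $(E_i\cap E_l)\setminus Z$ has weight zero, because splitting a joint exploration would improve the solution. So $w(E_i\cap E_l)\le z$.

Now let $\{i,l\}$ be the negative pair. Summing along the positive path gives $w(E_i\setminus E_l)\le(n-1)z$. Hence $\lambda_\varepsilon=w(E_i)\le nz$, which fails for small $\varepsilon$. □

### B.5. Proofs of Corollaries 5.2 and 5.3

*Corollary 5.2.* The derivative $\partial_if$ does not depend on $x_i$. Suppose it is positive at $x$ and negative at $x'$. Build two instances in which component $i$ has the same type, with distinct means. Place all means of every other component $l$ close to $x_l$ in the first instance, and close to $x'_l$ in the second.

For some $c>0$, a round on the first instance costs at least $c$ unless component $i$ plays its highest arm. A round on the second costs at least $c$ unless it plays its lowest arm. Its actions have the same law on both, so the two regrets sum to at least $cT$.

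If no derivative changes sign, reflect variables so that every $\partial_if\ge0$. Reflection preserves both observation families. At an interior point, $\partial_if$ is a combination with positive weights of its vertex values, which are nonnegative and not all zero. Thus $f$ is increasing, and Theorem 5.1 and Corollary 4.2 apply. □

*Corollary 5.3.* Differentiating $1-\prod_G(1-\prod_{i\in G}x_i)$ shows that it is team-decomposable, with the sets $G$ as teams.

Conversely, let $f$ be team-decomposable, and call a minimal set $A$ with $f(\mathbf 1_A)=1$ a *minterm*. If $i,l\in A$, then $f_{il}(\mathbf 1_A)=1$, so each minterm lies within a team. Two distinct minterms $A,A'$ in one team would give
$$f(\mathbf 1_{A\cap A'})+f(\mathbf 1_{A\cup A'})=1<2=f(\mathbf 1_A)+f(\mathbf 1_{A'}),$$
contradicting supermodularity within that team. Every variable belongs to a minterm, so the minterms are exactly the teams. □

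### B.6. Proof of Theorem 6.1

The case $r=d$ follows from Theorem 5.1. Let $r<d$.

**Part 1: Upper bound.** Take independent uniform variables $U_i$, and put $Y_i^*=\mathbf 1\{U_i\le\max\mu_i\}$ and $Y_i=\mathbf 1\{U_i\le\mu_{i,a_i}\}$. Then
$$\sum_i\Delta_\mu(a^{\{i\}})=\mathbb E\Big[\mathbf 1\Big\{\sum_iY_i^*=r\Big\}\sum_i(Y^*_i-Y_i)\Big]\le r\,\mathbb P\Big(\sum_iY_i^*\ge r>\sum_iY_i\Big)=r\Delta_\mu(a).$$
Lemma B.2 and Corollary 4.2 give $\Pi(f_r)\le r$.

**Part 2: Lower bound.** Call the type $(1-\zeta,\zeta,\dots,\zeta)$ *reliable*. Its total exploration weight is
$$\lambda=\frac{k-1}{\mathrm{kl}(\zeta,1-\zeta)}.$$
In both observation families, as $\zeta\to0$,
$$\lambda=O(1),\qquad\lambda=\Omega\big(1/\log(1/\zeta)\big).\tag{5}$$

Fix $\eta\in(0,1/(4d))$, and let each $S_i$ consist of the reliable type and $\theta^\eta$. Take a silent timetable $w$ of cost at most $\Pi(f_r)C$. Let $E_i$ be the set of rules in which component $i$ explores when it is reliable, so that $w(E_i)=\lambda$. The constants below do not depend on $\zeta$.

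For $i\ne l$, consider an instance with exactly $r+1$ reliable components, including $i$ and $l$. An action with at most one exploring component has reward at least $1-r\zeta$, so $C=O(\zeta)$. If both $i$ and $l$ explore, the reward is at most $2\zeta+d\eta$, and the gap is at least $1/2$ for small $\zeta$. Therefore $w(E_i\cap E_l)=O(\zeta)$.

Now consider an instance with exactly $r$ reliable components. Exploring them together, and the others separately, shows that $C\le\lambda+O(\zeta)$. Whenever a reliable component explores, the reward is at most $\zeta+d\eta$, while the optimal reward is at least $1-r\zeta$. The union of the $r$ corresponding sets $E_i$ has weight at least $r\lambda-O(\zeta)$. Hence
$$\Pi(f_r)\big(\lambda+O(\zeta)\big)\ge\big(r\lambda-O(\zeta)\big)\big(1-(r+1)\zeta-d\eta\big).$$
By (5), $\zeta=o(\lambda)$. Let $\zeta\to0$ and then $\eta\to0$. □

### B.7. Proof of Theorem 6.2

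We use two classical quadrature rules on $[0,1]$, both with $n$ nodes and positive weights (Davis & Rabinowitz, 1984, Section 2.7).

- The Gauss–Radau rule has the node $0$, with weight $1/n^2$, and $n-1$ interior nodes. It is exact up to degree $2n-2$.
- The Gauss–Lobatto rule has the nodes $0$ and $1$, each with weight $1/(n(n-1))$, and $n-2$ interior nodes. It is exact up to degree $2n-3$.

Use the first when $D=2n-1$ and the second when $D=2n-2$. In both cases, the weight at $0$ is $1/\Lambda_D$. So every polynomial $q$ of degree at most $D-1$ that is nonnegative on $[0,1]$ satisfies
$$q(0)\le\Lambda_D\int_0^1q.\tag{6}$$
Equality holds for the polynomial with double zeros at the interior nodes and, in the Lobatto case, the additional factor $1-y$. For $D\ge3$, there is at least one interior node.

**Part 1: Upper bound.** Let $x^*$ and $x$ be the mean vectors of $a^*$ and $a$. The polynomial
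$$g(y)=f(x^*)-f\big(x^*+y(x-x^*)\big)$$
is nondecreasing on $[0,1]$ and has degree at most $D$. We have $g(0)=0$ and $g(1)=\Delta_\mu(a)$, and multilinearity gives $g'(0)=\sum_i\Delta_\mu(a^{\{i\}})$. Apply (6) to $g'$, then Lemma B.2 and Corollary 4.2.

**Part 2: Construction.** Let $D\ge3$. Choose an extremal $q$ with $\int_0^1q=1$, so that $q(0)=\Lambda_D$ and $q(y_0)=0$ for some $y_0\in(0,1)$. Put $h(y)=\int_0^yq$, which is strictly increasing on $[0,1]$. Define
$$f(x)=1-\mathbb E\,h(J/d),$$
where $J$ counts the zeros among independent Bernoulli variables with means $x_1,\dots,x_d$. This aggregator is increasing and multilinear, of degree at most $D$.

Fix an integer $K$ with $1/K<1-y_0$, and let $u\in(0,1)$ solve $(1-1/K)(1-u)=y_0$. Fix $\alpha\in(0,1/K)$. Let $d\to\infty$ along multiples of $K$, with $\zeta=d^{-2}$.

Let each $S_i$ consist of the reliable type and $\theta^u$. Take a silent timetable $w$ of cost at most $\Pi(f)C\le\Lambda_DC$. Let $y(\varphi)$ be the fraction of components that explore under $\varphi$ when they are reliable. By (2),
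$$\sum_\varphi w(\varphi)y(\varphi)=\lambda.\tag{7}$$

**Part 3: Few components can explore together.** Split $[d]$ into $K$ equal groups. Consider the instance in which one group is reliable and all other components have type $\theta^u$. At the optimal action, $J/d$ has mean $y_0+O(\zeta)$ and variance at most $1/d$.

Fix a component, and let $J'$ count the zeros among the others at their best arms. If this component explores alone, the gap is at most
$$\mathbb E\int_{J'/d}^{(J'+1)/d}q(y)\,dy=O(d^{-3/2}),$$
because $q$ is Lipschitz and vanishes at $y_0$. Exploring one component at a time therefore gives $C=O(d^{-1/2})$.

If at least $\alpha d$ members of the reliable group explore, the mean of $J/d$ is at least $y_0+\alpha-O(\zeta)$. The gap is then at least
$$h(y_0+\alpha)-h(y_0)-O(d^{-1/2}),$$
which is bounded away from zero for large $d$. Such rules therefore have total weight $O(d^{-1/2})$.

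If $y(\varphi)\ge K\alpha$, then some group has at least $\alpha d$ members that explore when reliable. Summing over the groups and using (5), we get
$$w\{\varphi:y(\varphi)\ge K\alpha\}=O(d^{-1/2})=o(\lambda).\tag{8}$$

**Part 4: Conclusion.** On the instance where every component is reliable, exploring all of them together gives $C\le\lambda$. A rule with $y=y(\varphi)>0$ has gap $h(y)-O(\zeta)$ there. Since $y\ge1/d$, this is at least $y\,(h(y)/y-O(1/d))$. By (7) and (8),
$$\Pi(f)\,\lambda\ge\Big(\inf_{0<y\le K\alpha}\frac{h(y)}y-o(1)\Big)\big(\lambda-o(\lambda)\big).$$
Let $d\to\infty$ and then $\alpha\to0$. The infimum tends to $h'(0)=\Lambda_D$, which completes the proof. □
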